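# Tight asymptotic results for the online Generalized Bin Packing Problem with a known number of items in random order

Claude

*Autonomous unpublished manuscript*

## Abstract

The Generalized Bin Packing Problem minimizes bin costs minus item profits. Its optimum can be tiny compared with both terms, and the classical offline and semi-online heuristics have no worst case ratio for it. We show that an online algorithm can nevertheless be nearly optimal, provided that the items arrive in uniformly random order and their number is known. We take as unit of money the cost of a largest bin type in ample supply or, if no item is compulsory, a known bound on the profit that fits into one bin. Let $V$ be the volume of the compulsory items divided by the largest capacity. Our randomized algorithm runs in expected polynomial time, decides irrevocably on each item, and has expected cost at most $OPT+O(1+\sqrt{|OPT|}+\sqrt V)$. Without compulsory items its asymptotic ratio is therefore 1, however small the margin per bin. Both square roots are best possible. We also show that no positive ratio exists if the order is adversarial, even with a bounded buffer, or if the number of items is unknown and decisions are irrevocable.

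*Keywords:* Generalized Bin Packing Problem; Online algorithms; Random order; Worst case analysis.

## 1. Introduction

A freight carrier earns the difference between what its customers pay and what its vehicles cost, and this difference is often a small part of either amount. The Generalized Bin Packing Problem (GBPP) of Baldi et al. (2012) models this situation. Bins have a capacity and a cost. Items have a volume and a profit, and some of them are compulsory. The objective is the cost of the bins used minus the profit of the non-compulsory items loaded. In practice the items are orders that arrive over time and must be answered before later orders are known.

Baldi et al. (2013, 2014) studied online, semi-online and offline versions of First Fit and Best Fit for the GBPP. The 2014 paper shows that the offline and buffered versions have no worst case ratio, and asks whether any algorithm has one. Baldi & Bruglieri (2017) shifted the objective to make it non-negative. They proved that no constant ratio is then achievable in general unless P = NP, while one bin type gives bin packing with rejection, which has an asymptotic approximation scheme (Epstein, 2010). A guarantee for the shifted objective, however, allows an error proportional to the total cost of the bins. This can exceed the whole net profit.

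We briefly recall what is known for stochastic arrivals. For the Bin Packing Problem (BPP) with $n$ independent, identically distributed items, Rhee & Talagrand (1993) obtained additive error $O(\sqrt n\log^{3/4}n)$, and Ayyadevara et al. (2022) gave a $(1+\varepsilon)$-competitive algorithm. For random order with $n$ known, Liu & Li (2021) obtained expected error $O(\sqrt n)$, and a recent preprint (arXiv:2612.34286) obtains $O(OPT^{19/20})$ with high probability. For selecting the best $k$ items, Kleinberg (2005) obtained the optimal ratio $1-\Theta(1/\sqrt k)$. Kesselheim et al. (2018) extended this to packing programs whose capacities are large compared with single requests.

None of these bounds controls a net profit. An optimal solution may use $n/2$ bins and earn the price of only a thousand bins, with $n$ arbitrarily large. An error of $\sqrt n$ bins, or even of $\log n$ bins, then wipes out the profit. Yet the number of arrivals in a given range of volumes during a given period fluctuates by about $\sqrt n$.

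In this paper we show that these fluctuations need not be paid for. Suppose that the order is random, that $n$ is known, and that money is measured in the unit described in Section 2. Theorem 1 gives an online algorithm with expected error $O(1+\sqrt{|OPT|}+\sqrt V)$, where $V$ is the compulsory volume measured in largest bins. Without compulsory items, the error depends only on the net optimum, so the question of Baldi et al. (2014) has a positive answer even online. The theorem also gives expected error $O(\sqrt{OPT})$ for the BPP. For the multiple knapsack problem with arbitrary capacities, it gives ratio $1-O(1/\sqrt k)$ when the optimum is at least $k$ times a known bound on the profit of one knapsack. Theorem 2 shows that both square roots are necessary. Theorem 3 shows that neither the random order nor the knowledge of $n$ can simply be dropped.

Several ingredients have earlier sources. Packing past items offline and reusing their places as slots, over periods of growing length, follows Rhee & Talagrand (1993), Liu & Li (2021) and Ayyadevara et al. (2022). Liu & Li also analyze the slots as a queue. Testing an item against a greedy solution on a sample comes from Karger (1998), Korula & Pál (2009) and Dimitrov & Plaxton (2012). Splitting the load of a bin into smaller pieces appears in Dyckhoff (1981), Hoberg & Rothvoss (2017) and Doron-Arad (2026). Our main new step is Lemma 7. It shows that the profit of any subset of a sample can be reproduced online from a stream only $1+O(\varepsilon)$ times as large, with an expected loss of $O(1/\varepsilon)$ whatever the size of the subset.

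Section 2 defines the model. Section 3 contains the algorithm and all proofs, and Section 4 concludes.

## 2. Problem setting

An instance has a set $I=I^C\cup I^{NC}$ of $n$ compulsory and non-compulsory items, and a finite set $J$ of bins. Item $i$ has volume $w_i>0$ and profit $p_i\ge0$. Bin $j$ has capacity $W_j$ and cost $C_j\ge 0$. We write $W$ for the largest capacity and assume $w_i\le W$. For a set $B$ of items, $w(B)$ and $p(B)$ are its total volume and profit.

A solution loads all compulsory items and some of the others, respecting the capacities. Its *cost* is the cost of the non-empty bins minus the profit of the non-compulsory items loaded. Its *net profit* is the opposite of its cost. We write $OPT$ for the minimum cost, $A$ for the cost obtained by an algorithm, and $V=w(I^C)/W$.

An additive error needs a unit. We assume that a number $\Lambda>0$ is given for which one of the following holds.

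- **(U1)** There are at least $n$ bins of capacity $W$ and cost $\Lambda$.
- **(U2)** No item is compulsory, and every set of items of volume at most $W$ has profit at most $\Lambda$.

Apart from this, the bins are arbitrary and may all be different.

In the *random order model* an adversary chooses the instance, and the items arrive in uniformly random order. The algorithm knows $J$, $\Lambda$ and $n$. It must load or reject each item on arrival, and it never changes a decision. We assume, as usual, that it can draw and compare uniform random reals.

An instance is *normalized* if no item is compulsory, all volumes and capacities are at most 1, and $p_i\le2w_i$ for every $i$. Its configuration program has a variable $x_{jB}\geq 0$ for every bin $j$ and non-empty $B\subseteq I$ with $w(B)\le W_j$:

$$Z(I,J)=\max\Big\{\sum_{j,B}(p(B)-C_j)x_{jB}\ :\ \sum_Bx_{jB}\le1\ \ (j\in J),\quad \sum_{j}\sum_{B\ni i}x_{jB}\le1\ \ (i\in I)\Big\}.\tag{1}$$

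The value $Z(I,J)$ bounds the net profit of every solution. The dual minimizes $\sum_iy_i+\sum_jv_j$ over $y,v\ge0$, subject to $y(B)+v_j\ge p(B)-C_j$.

A feasible $x$ of polynomial support and value at least $Z(I,J)-1$ can be found in polynomial time, by the method of Karmarkar & Karp (1982); see also Grötschel et al. (1988). Indeed, separation for the dual is one knapsack problem per bin, with optimum at most 2. A fully polynomial scheme solves it within $1/(2|J|)$. A point accepted by this oracle becomes feasible when each $v_j$ is raised by $1/(2|J|)$. One runs the ellipsoid method with binary search on the objective, and then solves (1) on the generated columns.

## 3. Worst case results

The asymptotic guarantee considered by Baldi et al. (2014) has, in our unit and for randomized algorithms, the form

$$E[A]\le R\cdot OPT+K\Lambda,\tag{2}$$

where $R$ and $K$ do not depend on the instance. If $OPT$ can be large with either sign, (2) forces $R=1$. The resulting constant additive error is NP-hard to achieve even for the offline BPP (OpenAI, 2026). Without compulsory items we have $OPT\le0$, and $R$ is the fraction of the optimal net profit that is guaranteed. For these instances, the *asymptotic ratio* is the supremum of the values $R$ for which (2) holds with some $K$.

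We first prove seven lemmas. All instances in them are normalized, and $c$ denotes an absolute constant that may change from line to line. We use two standard facts.

- A non-negative supermartingale starting at 1 ever reaches $t$ with probability at most $1/t$.
- A random walk starting at 0, whose i.i.d. steps have mean $-m<0$ and variance $v$, has expected supremum at most $v/(2m)$ (Kingman, 1962).

An *object* has a positive size and a non-negative profit. Items are objects whose size is their volume. For a finite family $X$ of objects, let $p(X)$ be its total profit, and let $X(\tau,\theta)$ be the number of its members with profit greater than $\tau$ and size at most $\theta$. For a linear combination $\varphi$ of such counting functions, put

$$D(\varphi)=\int_0^\infty\sup_{\theta\ge0}\varphi(\tau,\theta)\,d\tau .$$

The functional $D$ is non-negative, monotone, subadditive and positively homogeneous.

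The procedure GREEDY$(X,Y)$ regards each member of $X$ as a *slot* of the same size, and lists the slots by non-decreasing size. It scans $Y$ by non-increasing profit. Each object takes the first free slot that is large enough, and is discarded if there is none. Let $\Gamma(X,Y)$ be the profit placed. Ties in profit are broken by independent random keys attached to the objects, on which we condition throughout.

**Lemma 1**

*For all families $X$ and $Y$, we have $\Gamma(X,Y)\ge p(X)-D(X-Y)$.*

**Proof**

Fix $\tau$ and stop GREEDY after the objects of profit greater than $\tau$. If no slot is free, at least $X(\tau,\infty)$ objects have been placed.

Otherwise, let $\theta$ be the size of the last free slot. Every scanned object of size at most $\theta$ occupies an earlier slot, and every slot larger than $\theta$ is occupied. So at least $Y(\tau,\theta)+X(\tau,\infty)-X(\tau,\theta)$ objects have been placed.

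In both cases the number placed is at least $X(\tau,\infty)-\sup_\theta(X-Y)(\tau,\theta)$. Integrate over $\tau$. □

We call a random family $X$ *independent* if, for each $\tau$, the sizes of its members with profit greater than $\tau$ are obtained by selecting entries of a fixed finite list independently. The selection probabilities may differ. We write $\bar X$ for the expected counting function.

**Lemma 2**

*Let all profits be at most $h$, and let $0<\delta\le1$ and $0<b<1$.*

*(i) An independent family $X$ satisfies $E\,D(X-(1+\delta)\bar X)\le h/\delta$ and $E\,D(b\bar X-X)\le hb/(1-b)$.*

*(ii) Let $X^1,X^2,Y$ each be an independent family, with $(1+\delta)(\bar X^1+\bar X^2)\le\bar Y$. Let $X$ be any random subfamily of the disjoint union of $X^1$ and $X^2$. Then*

$$E\,\Gamma(X,Y)\ge E\,p(X)-7h/\delta .$$

*No independence between different families is required.*

**Proof**

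(i) Fix $\tau<h$ and sort the list by size. Let $\xi_l$ be the selection indicators and $\mu_l$ their means. Since $e^\delta-1\le\delta(1+\delta)$, the process

$$\exp\Big(\delta\sum_{l\le k}(\xi_l-(1+\delta)\mu_l)\Big)$$

is a supermartingale in $k$. Hence the maximum of the partial sums exceeds $t$ with probability at most $e^{-\delta t}$, and has mean at most $1/\delta$.

For $\lambda=(1-b)/b$ we have $1-e^{-\lambda}\ge\lambda/(1+\lambda)=b\lambda$. So $\exp(\lambda\sum_{l\le k}(b\mu_l-\xi_l))$ is also a supermartingale, and the corresponding maximum has mean at most $1/\lambda$. Integrate over $0\le\tau<h$.

(ii) With $b=(1+\delta/2)/(1+\delta)$, we have pointwise

$$X-Y\le\sum_{l=1}^2\big(X^l-(1+\delta/2)\bar X^l\big)+(b\bar Y-Y).$$

By (i), $E\,D(X-Y)\le(2+2+3)h/\delta$. Apply Lemma 1. □

A *$\rho$-sample* of an instance keeps each item and each bin independently with probability $\rho$. The next lemma shows that a sample inherits its share of the net profit. For $\rho=1$ it is a rounding procedure.

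**Lemma 3**

*Let $x$ be feasible for (1), with value $z(x)$, and let $0<\rho,\varepsilon\le1$. Given $x$ and a $\rho$-sample $(I',J')$, a randomized procedure finds a solution of $(I',J')$ with expected net profit at least*

$$(1-\varepsilon)\rho\,z(x)-c/\varepsilon .$$

*Its running time is polynomial in the sizes of the instance and of $x$.*

**Proof**

For each pair $(j,B)$ with $x_{jB}>0$ we build a binary tree of objects, called *containers*, all of weight $x_{jB}$. Each container has a set of items, and its profit is the profit of this set. The root has depth 0, item set $B$ and size $W_j$.

Given a container, list its items. Its *pivot* is the first item at which the cumulative volume exceeds half of the total. The items before the pivot form the left child and those after it form the right child, whenever these sets are non-empty. The size of a child is its volume.

A child has at most half the volume of its parent. Hence a container of depth $d$ has profit at most $2^{1-d}$. Each item of $B$ is the pivot of exactly one container in the tree.

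For $d\ge-1$ define

$$r_d=\rho\Big(1-\frac\varepsilon2-\frac\varepsilon2\Big(\frac34\Big)^{d+1}\Big),$$

and for $d\geq0$ let $\delta_d=(\varepsilon/8)(3/4)^d$. Then $r_{-1}=(1-\varepsilon)\rho$. For $d\geq 0$ we have $(1+\delta_d)r_{d-1}\le r_d$ and $(1+\varepsilon/2)r_d\le\rho$.

The procedure has three steps.

1. Each bin $j\in J'$ independently selects at most one set, choosing $B$ with probability $(1-\varepsilon)x_{jB}$. It then contributes to $X_0$ an object of size $W_j$ and profit $p(B)$.
2. For $d=0,1,\dots$, form $Y_d$ by keeping each container of depth $d$ independently, with probability $r_d$ times its weight. Run GREEDY$(X_d,Y_d)$, and let $Y'_d$ be the containers placed. Let $X_{d+1}$ be the family of their children.
3. Let $X_*$ be the family of pivots of all containers in all $Y_d'$, with repetitions. Run GREEDY$(X_*,I')$.

The pivot slot and the child slots of a container have total size at most the size of the container. By induction from the deepest level, the items that end up inside a container have volume at most its size. So we obtain a feasible solution, using only bins that selected a set.

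The family $X_0$ is independent, because for fixed $\tau$ each bin decides independently whether it contributes an object of profit greater than $\tau$. For $d\ge1$, the family $X_d$ is contained in the union of two independent families: the left children and the right children of $Y_{d-1}$. In both cases the total mean is $r_{d-1}/r_d$ times $\bar Y_d$. Lemma 2(ii) gives

$$E\,p(Y'_d)\ge E\,p(X_d)-7\cdot2^{1-d}/\delta_d=E\,p(X_d)-\frac{112}{\varepsilon}\Big(\frac23\Big)^d .$$

Now $p(Y'_d)$ equals $p(X_{d+1})$ plus the profit of the pivots of $Y_d'$. Summing over $d$ yields $E\,p(X_*)\ge E\,p(X_0)-336/\varepsilon$.

The family $X_*$ is contained in the independent family of pivots of all $Y_d$. By the constraints of (1), each item occurs there at most $\rho/(1+\varepsilon/2)$ times in expectation. So Lemma 2(ii) bounds the expected loss in step 3 by $28/\varepsilon$.

Finally, $p(X_0)$ minus the cost of the bins that selected a set has mean $(1-\varepsilon)\rho z(x)$. □

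**Lemma 4**

*Let $(I',J')$ be a $\rho$-sample and put $z=\rho Z(I,J)$. Then*

$$z-c\sqrt z\le E\,Z(I',J')\le z\qquad\text{and}\qquad E\,|Z(I',J')-z|\le c\sqrt z .$$

**Proof**

The first inequality is trivial for $z\le1$. Otherwise it is Lemma 3, with $x$ optimal and $\varepsilon=z^{-1/2}$.

Let $(y,v)$ be an optimal dual solution for $(I,J)$. Its entries are at most 2, since every load has profit at most 2. Its restriction is dual feasible for the sample, so

$$\Phi=\sum_{i\in I'}y_i+\sum_{j\in J'}v_j\ \ge\ Z(I',J').$$

The variable $\Phi$ has mean $z$ and variance at most $2z$. This gives the second inequality, and also

$$E|Z(I',J')-z|\le E[\Phi-Z(I',J')]+E|\Phi-z|\le c\sqrt z .\qquad□$$

We now turn to filling slots online. Let $F$ be a family of slots and $S$ a set of items already seen. Simulate GREEDY$(F,S)$. A new item *proposes* to the slot it would take if it were inserted into this run at its place in the profit order. If it would be discarded, it makes no proposal. The proposal depends only on the item, $F$ and $S$.

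For $0<\mu\le1$, let $\mathrm{Geo}(\mu)$ be the law that gives probability $\mu^k/(1+\mu)^{k+1}$ to $k=0,1,\dots$. It has mean $\mu$ and variance at most 2. Each slot left free by the simulation also receives an independent $\mathrm{Geo}(\mu)$ number of *dummy* proposals.

**Lemma 5**

*Fix $F$. Suppose that each item of a fixed set independently belongs to $S$ with probability $\sigma$, to a disjoint set $T$ with probability $\mu\sigma$, and otherwise to neither. Let $a_j$ be the number of proposals to slot $j$, counting those from $T$ and the dummies.*

*(i) The $a_j$ are independent with law $\mathrm{Geo}(\mu)$.*

*(ii) The items of $T$ that make a proposal have expected total profit $\mu\,E\,\Gamma(F,S)$.*

*(iii) Let $\mu=1$, and let each slot take any one of its proposers from $T$, if it has one. Then the expected profit taken is at least $\frac12E\,\Gamma(F,S)$.*

**Proof**

(i) Condition on $S\cup T$. Its items have independent labels, equal to $T$ with probability $\mu/(1+\mu)$ and to $S$ otherwise. We generate these labels as follows.

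Give each slot its own infinite tape of independent labels. Scan the items in the profit order. An item finds the first free slot that is large enough, and reads its label from the next unread position of that slot's tape. If the label is $S$, the item occupies the slot. If it is $T$, the item has proposed and the slot stays free. An item that finds no slot gets a fresh label.

At the end, each free slot reads on until its first $S$. The labels $T$ read in this way are its dummies. All labels and dummies have the correct joint law. Moreover, $a_j$ is the number of labels $T$ before the first $S$ on tape $j$, which proves (i).

(ii) Whether an item finds a slot depends only on which earlier items belong to $S$. So it proposes as a member of $T$ with exactly $\mu$ times the probability that it is placed as a member of $S$.

(iii) Fix a slot $j$, and condition also on all the other tapes. The items that would come to $j$ if it were never occupied form a fixed sequence, because proposals to $j$ do not affect other slots. Let $\pi_1\ge\pi_2\ge\cdots$ be their profits, padded with zeros.

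GREEDY places profit $\pi_{a_j+1}$ in slot $j$. If $a_j\ge1$, the profit that $j$ takes from $T$ is at least $\pi_{a_j}$. Its mean is therefore at least

$$\sum_{k\ge1}2^{-k-1}\pi_k=\tfrac12E\,\pi_{a_j+1}.$$

Sum over $j$. □

If every slot simply took one of its proposers, a constant fraction of the slots would stay empty. We therefore let a proposal to slot $j$ move on to the first free slot in position $j$ or later. The proposal is lost if there is no such slot.

Let $Q_j$ be the number of proposals that move beyond slot $j$. Exactly $Q_{j-1}+a_j$ proposals reach slot $j$, and the first of them occupies it. Hence, whatever the order of the proposals,

$$Q_0=0,\qquad Q_j=\max(Q_{j-1}+a_j-1,\,0),$$

and slot $j$ stays free exactly when $Q_{j-1}+a_j=0$. Let $F_0$ be the family of slots that stay free.

**Lemma 6**

*Let $0<\varepsilon\le1/2$, and let the $a_j$ be independent with law $\mathrm{Geo}(1-\varepsilon)$.*

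*(i) $E\,Q_j\le1/\varepsilon$ for every $j$.*

*(ii) Each slot belongs to $F_0$ with probability at least $\varepsilon$.*

*(iii) Let $H$ be a fixed set of slots, and let $H_k$ consist of its first $k$ members. Then*

$$E\max_{k\ge0}\big(|F_0\cap H_k|-6\varepsilon k\big)\le15/\varepsilon .$$

**Proof**

Extend the sequence $(a_j)$ indefinitely. The variable $Q_j$ is distributed as the maximum of the first $j$ partial sums of the $a_l-1$, together with 0. Kingman's bound gives (i).

It also follows that the probability $q_j=\Pr(Q_{j-1}=0)\Pr(a_j=0)$ that slot $j$ stays free is non-increasing in $j$. The number of free slots among the first $k$ is $k-\sum_{j\le k}a_j+Q_k$. Therefore

$$\varepsilon k\le q_1+\dots+q_k\le\varepsilon k+1/\varepsilon .\tag{3}$$

A non-increasing sequence whose averages are all at least $\varepsilon$ has all its terms at least $\varepsilon$. This proves (ii).

For (iii), put $k_0=\lceil\varepsilon^{-2}\rceil$. Given $a_1,\dots,a_t$, slot $t+d$ stays free with probability at most $q_d$, because $Q_t\ge0$. By (3) and monotonicity, any set of at most $k_0$ slots after $t$ contains at most $3/\varepsilon$ free slots in conditional expectation.

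Split $H$ into consecutive groups of $k_0$ slots, the last possibly shorter. Let $\Phi_l$ count the free slots in group $l$, and let $\mathcal F_l$ be the history up to the last slot of group $l$. Sum over increasing $\nu$-tuples of slots in the group, applying the preceding bound to one index at a time, starting from the last. This gives

$$E\Big[\binom{\Phi_l}{\nu}\ \Big|\ \mathcal F_{l-1}\Big]\le(3/\varepsilon)^\nu .$$

With $\lambda=\varepsilon/6$ we have $2^\lambda\le1+\lambda$, and so

$$E[2^{\lambda\Phi_l}\mid\mathcal F_{l-1}]\le E[(1+\lambda)^{\Phi_l}\mid\mathcal F_{l-1}]\le\sum_{\nu\ge0}2^{-\nu}=2 .$$

Thus $2^{\lambda(\Phi_1+\dots+\Phi_l)-l}$ is a supermartingale. Consequently $\Xi=\max_{l\ge0}(\lambda(\Phi_1+\dots+\Phi_l)-l)$ has mean at most $1/\ln2<3/2$.

The set $H_k$ lies in at most $\varepsilon^2k+1$ initial groups. Hence $|F_0\cap H_k|\le6\varepsilon k+(6/\varepsilon)(1+\Xi)$ for all $k$, which proves (iii). □

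The slots of $F_0$ cannot be abandoned. They are about an $\varepsilon$ fraction of all slots, so leaving them empty would lose an $\varepsilon$ fraction of the *gross* profit. We fill them in clean-up phases. The number of free slots shrinks faster than the phases do, and this makes the losses summable.

Let $0<\varepsilon\le1/2$ and $\alpha>0$, and put $\gamma_r=48\varepsilon\alpha(5/6)^r$. Suppose that each item independently falls into at most one of the following classes.

| Class | Role | Probability |
|---|---|---|
| $U$ | planning sample | $\alpha$ |
| $S$ | main sample | $(1+\varepsilon)\alpha$ |
| $T$ | main stream | $(1-\varepsilon)(1+\varepsilon)\alpha$ |
| $S_r$ $(r\ge0)$ | clean-up samples | $\gamma_r$ |
| $T_r$ $(r\ge0)$ | clean-up streams | $\gamma_r$ |

The samples are known in advance. The streams arrive in the order $T,T_0,T_1,\dots$. Table 1 gives the procedure FILL, which loads stream items into the slots defined by a set $P\subseteq U$.

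**Table 1. FILL$(P)$**

> **Main phase.** Define proposals by GREEDY$(P,S)$, with $\mu=1-\varepsilon$.
> - When an item of $T$ proposes to slot $j$, load it into the first free slot in position $j$ or later. Reject it if it makes no proposal or finds no slot.
> - After the last item of $T$, let the dummies occupy slots by the same rule.
> - Let $F_0$ be the slots still free.
>
> **Clean-up phase $r=0,1,\dots$, while $F_r\neq\emptyset$.** Define proposals by GREEDY$(F_r,S_r)$, with $\mu=1$.
> - Load an item of $T_r$ into the slot it proposes to, if it is the first item to propose there. Otherwise reject it.
> - Let $F_{r+1}$ be the slots of $F_r$ that received no proposal, real or dummy.

**Lemma 7**

*Let $P\subseteq U$ be chosen by any rule that uses only $U$ and independent randomness. The items loaded by FILL$(P)$ have expected total profit at least $E\,p(P)-c/\varepsilon$.*

**Proof**

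Each slot keeps the size and the profit of the member of $P$ that defines it. All profits are at most 2.

Given $U$ and $P$, the other items satisfy the hypothesis of Lemma 5 with $\mu=1-\varepsilon$. So Lemma 6 applies, and at most $1/\varepsilon$ proposals are lost in expectation. By Lemma 5(ii), and by Lemma 2(ii) with $X^1=U$ and $X^2$ empty, the expected profit of the main phase is at least

$$(1-\varepsilon)E\,\Gamma(P,S)-2/\varepsilon\ \ge\ (1-\varepsilon)E\,p(P)-16/\varepsilon .\tag{4}$$

Consider clean-up phase $r$. Condition on $U$, $P$, and the classes and dummies of all earlier phases. The remaining items fall into $S_r$ and $T_r$ independently and with equal probabilities, so Lemma 5 applies with $\mu=1$. In particular, each slot of $F_r$ survives into $F_{r+1}$ independently with probability $1/2$.

Given $P$ and $F_0$, the family $F_r$ therefore keeps each member of $F_0$ independently with probability $2^{-r}$. By Lemma 6(ii), $E\,p(F_r)\ge2^{-r}\varepsilon E\,p(P)$. By Lemmas 5(iii) and 1, the expected profit of phase $r$ is at least

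$$2^{-r-1}\varepsilon\,E\,p(P)-\tfrac12E\,D(F_r-S_r).\tag{5}$$

Put $b_r=2(2/3)^r$, and let $I$ also denote the counting function of all items. Then

$$F_r-S_r=(F_r-b_rF_0)+b_r(F_0-6\varepsilon P)+6\varepsilon b_r(P-2\alpha I)+(12\varepsilon\alpha b_rI-S_r).$$

We bound the mean of $D$ on each of the four terms separately. Only values $\tau<2$ contribute.

1. Given $F_0$ and $\tau$, the first term follows a random walk. Its steps have variance at most $2^{-r}$ and mean $2^{-r}-b_r\le-b_r/2$. Kingman's bound gives a contribution of at most $2\cdot2^{-r}/b_r=(3/4)^r$.
2. Given $P$ and $\tau$, apply Lemma 6(iii) to the set $H$ of slots with profit greater than $\tau$. The second term contributes at most $30b_r/\varepsilon$.
3. We have $P\le U$ pointwise and $\bar U=\alpha I$. By Lemma 2(i) with $\delta=1$, the third term contributes at most $12\varepsilon b_r$.
4. The last term equals $b\bar S_r-S_r$ with $b=\frac12(4/5)^r$. By Lemma 2(i), it contributes at most $2(4/5)^r$.

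Hence $\sum_rE\,D(F_r-S_r)\le c/\varepsilon$. Summing (5) over $r$, the clean-up phases earn at least $\varepsilon E\,p(P)-c/\varepsilon$ in expectation. Add (4). □

We can now describe the algorithm for a normalized instance. It draws $n$ independent uniform times in $[0,1]$, sorts them, and gives the $l$-th time to the $l$-th arriving item. Because the order is random, the items then have independent uniform times. Each bin also receives an independent uniform time.

For $k\ge0$ let $\rho_k=\frac14(3/4)^k$, and call the interval $(3\rho_k,4\rho_k]$ *epoch $k$*. The epochs partition $(0,1]$, and $\sum_k\rho_k=1$. Table 2 describes one epoch. Items with earlier times have already been loaded or rejected, and only their data are used.

**Table 2. The epoch $(3\rho,4\rho]$**

> 1. Let $(I_0,J_0)$ be the items and bins with times in $(0,\rho]$. Compute $\hat Z\geq 0$ with $Z(I_0,J_0)-1\le\hat Z\le Z(I_0,J_0)$. Put $\varepsilon=(4+\hat Z)^{-1/2}$ and $\alpha=\rho/(1+288\varepsilon)$.
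> 2. If $\hat Z<1$, reject every item of the epoch and stop.
> 3. Define $U,S,S_0,S_1,\dots$ by disjoint windows in $(\rho,3\rho]$, of lengths $\alpha,(1+\varepsilon)\alpha,\gamma_0,\gamma_1,\dots$.
> 4. Define $T,T_0,T_1,\dots$ by consecutive windows in $(3\rho,4\rho]$, of lengths $(1-\varepsilon^2)\alpha,\gamma_0,\gamma_1,\dots$.
> 5. Let $J_1$ be the bins with times in $(3\rho,3\rho+\alpha]$. Solve (1) for $(U,J_1)$ within 1, and round by Lemma 3 with sampling probability 1 and parameter $\varepsilon$. Call the result the *plan*, and let $P$ be the items it loads.
> 6. Run FILL$(P)$. An item loaded into a slot goes into the bin that contains this slot in the plan. Reject all other items of the epoch.

The windows fit because $\sum_r\gamma_r=288\varepsilon\alpha$. Different epochs use different bins, and no item exceeds its slot, so the solution is feasible.

The expected number of epochs after the first arrival is $O(\log n)$, and so is the expected number of clean-up phases in an epoch. The expected running time is therefore polynomial.

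**Theorem 1**

*In the random order model with $n$ known, under (U1) or (U2), there is a randomized online algorithm with expected polynomial running time such that every instance satisfies*

$$E[A]\le OPT+c\Big(\Lambda+\sqrt{\Lambda\,|OPT|}+\Lambda\sqrt V\Big),\tag{6}$$

*where $c$ is an absolute constant. On instances without compulsory items, this algorithm satisfies (2) for every $R\in(0,1)$ with $K=O(1/(1-R))$. Its asymptotic ratio is therefore 1.*

**Proof**

Consider first a normalized instance, and write $Z=Z(I,J)$. Fix an epoch, and let $G_\rho$ be the net profit obtained in it. Put

$$z=\rho Z,\qquad Z_0=Z(I_0,J_0),\qquad Z'=Z(I\setminus I_0,\,J\setminus J_0),\qquad\rho'=\frac{\rho}{1-\rho}\le\frac{4\rho}3 .$$

Condition on $(I_0,J_0)$. This fixes $\varepsilon$ and $\alpha$. The other items and bins have independent uniform times in $(\rho,1]$, so all window probabilities are multiplied by the same factor $1/(1-\rho)$.

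Suppose $\hat Z\ge1$. The pair $(U,J_1)$ is an $\alpha'$-sample of the remaining instance, where $\alpha'=\rho'/(1+288\varepsilon)$. Lemma 3 gives $E\,Z(U,J_1)\ge(1-\varepsilon)\alpha'Z'-c/\varepsilon$. By a second application of Lemma 3, the plan has expected net profit at least

$$(1-\varepsilon)^2\alpha'Z'-c/\varepsilon\ \ge\ (1-290\varepsilon)\rho'Z'-c/\varepsilon .$$

The algorithm pays only for bins of the plan. By Lemma 7, it collects the profit of the plan up to $c/\varepsilon$ in expectation. Since $Z'\le Z$ and $1/\varepsilon\le\sqrt{5Z_0}$, we obtain

$$E[G_\rho\mid I_0,J_0]\ \ge\ \rho'Z'-400\,\varepsilon z-c\sqrt{Z_0}.\tag{7}$$

This also holds when $\hat Z<1$. In that case $G_\rho=0$ and $\varepsilon>1/\sqrt5$, so the right side is at most 0.

We now average the three terms of (7), using Lemma 4.

- The remaining instance is a $(1-\rho)$-sample, so $\rho'E\,Z'\ge z-c\rho'\sqrt Z\ge z-c\sqrt z$.
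- We have $E\sqrt{Z_0}\le\sqrt z$.
- For $z>0$, Markov's inequality gives $\Pr(Z_0<z/2)\le c/\sqrt z$. When $Z_0\ge z/2$ we have $\varepsilon\le\sqrt{2/z}$. Hence $z\,E\,\varepsilon\le c\sqrt z$.

Thus $E\,G_\rho\ge\rho Z-c\sqrt{\rho Z}$.

For a fixed instance, the variables $G_\rho$ are uniformly bounded, and $G_\rho\ne0$ has probability at most $\Pr(Z_0\ge1)\le\rho Z$. So we may sum the expectations over the epochs. The series $\sum_k\sqrt{\rho_k}$ converges, and the total net profit $G$ satisfies $E\,G\ge Z-c\sqrt Z$.

Let $G^*\le Z$ be the optimal net profit. The function $t-c\sqrt t$ has minimum $-c^2/4$ and increases for $t\ge c^2/4$. With a new constant, it follows that

$$E\,G\ge G^*-c\sqrt{G^*}-c.\tag{8}$$

Now take a general instance, scaled so that $W=\Lambda=1$. Form a normalized instance by making every item non-compulsory, with profit

$$\tilde p_i=2w_i\quad(i\in I^C),\qquad\tilde p_i=\min(p_i,2w_i)\quad(i\in I^{NC}).$$

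Call an item *urgent* if it is compulsory or if $p_i>2w_i$. Run the above algorithm on the normalized instance. Whenever it rejects an urgent item, pack that item by Next Fit into extra bins of capacity 1 and cost 1. If $B$ is the set of these items, Next Fit uses at most $2w(B)+1=\tilde p(B)+1$ bins.

Under (U1) the extra bins are available. At most $n$ bins are ever non-empty and bins of one type are interchangeable, so a physical bin need only be chosen when it receives its first item. Under (U2) the extra bins are imaginary and their items are rejected. This is no worse, since each such bin holds profit at most 1.

Put $M=\sum_{i\in I^{NC}}(p_i-\tilde p_i)-2V$. The conversion turns a normalized solution of net profit $G$ into a solution of the original instance with cost at most $-G-M+1$. Conversely, a solution of cost $A$ has normalized net profit at least $-A-M$. Therefore

$$-OPT-M\ \le\ G^*\ \le\ -OPT-M+1\ \le\ |OPT|+2V+1 .$$

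Together with (8), this gives

$$E[A]\le-E\,G-M+1\le OPT+1+c+c\sqrt{|OPT|+2V+1},$$

which is (6). For the last assertion, use $V=0$, $OPT\le0$ and

$$c\sqrt{\Lambda|OPT|}\le(1-R)|OPT|+\frac{c^2\Lambda}{4(1-R)}.\qquad□$$

For the BPP we have $\Lambda=1$ and $V\le OPT$, so the error is $O(\sqrt{OPT})$. The multiple knapsack problem is the case $C_j=0$ under (U2).

In Theorem 2 we show that neither square root in (6) can be replaced by a function of smaller order, whatever the running time.

**Theorem 2**

*There is a constant $c_0>0$ with the following property. For every online algorithm in the random order model and every sufficiently large even $N$, there are two instances with $E[A]\ge OPT+c_0\sqrt N$. Both have one bin type and satisfy (U1) with $\Lambda=10$. The first has $V=0$ and $|OPT|\le2N$. The second has $V\le N$ and $|OPT|\le N^{2/3}+10$.*

**Proof**

Take $2N$ bins of capacity 5 and cost 10. Draw $N$ non-compulsory items independently from the following types.

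| Type | Volume | Profit | Probability |
|---|---|---|---|
| $\mathcal A$ | 3 | 9 | $(1-N^{-1/2})/2$ |
| $\mathcal B$ | 2 | 4 | $(1-N^{-1/2})/2$ |
| $\mathcal C$ | 2 | 3 | $N^{-1/2}$ |

Let $N_{\mathcal A},N_{\mathcal B},N_{\mathcal C}$ be the numbers drawn. The load $\mathcal{AB}$ has net profit 3, and $\mathcal{AC}$ has net profit 2. The other feasible loads $\mathcal A,\mathcal B,\mathcal C,\mathcal{BB},\mathcal{BC},\mathcal{CC}$ have net profits $-1,-6,-7,-2,-3,-4$. Checking these loads gives two facts.

- If $N_{\mathcal A}\le N_{\mathcal B}$, the optimal net profit is $3N_{\mathcal A}$. Any solution falls short of it by at least the number of $\mathcal C$ items loaded.
- If $N_{\mathcal A}\ge N_{\mathcal B}+N_{\mathcal C}$, the optimal net profit is $3N_{\mathcal B}+2N_{\mathcal C}$. Any solution falls short of it by at least twice the number of $\mathcal C$ items rejected.

By Chebyshev's inequality, the following holds with probability at least $1/2$ for large $N$. Among the first $N/2$ items, the numbers of types $\mathcal A$ and $\mathcal B$ differ by at most $2\sqrt N$, and the number of type $\mathcal C$ lies between $\sqrt N/4$ and $\sqrt N$.

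Condition on such a first half and on the decisions taken in it. By the central limit theorem for the second half, each of the two cases above has probability bounded below by an absolute constant. Every $\mathcal C$ item of the first half has already been loaded or rejected. So the expected error is $\Omega(\sqrt N)$.

Given its multiset of items, an i.i.d. sequence is in uniformly random order. Some multiset therefore has expected error $\Omega(\sqrt N)$. It is the first instance.

For the second, let $G^*$ be the optimal net profit of the $N$ random items. Add $\lfloor E\,G^*/10\rfloor\le N$ compulsory items of volume 5. Each fills a bin alone and adds exactly 10 to the cost of every solution. An algorithm for the enlarged instances gives one for the original instances with the same error, since it can insert these items at random positions itself. The average error is thus again $\Omega(\sqrt N)$.

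Changing one item changes $G^*$ by at most 3. By the bounded differences inequality, $|G^*-E\,G^*|>N^{2/3}$ has probability $\exp(-\Omega(N^{1/3}))$. The error is always $O(N)$, so these outcomes contribute $o(1)$ to the average. One of the remaining multisets gives the second instance. □

In Theorem 3 we show that both assumptions on the arrivals matter. Part (i) extends the negative results of Baldi et al. (2014) for buffered First Fit and Best Fit to all algorithms with a bounded buffer.

**Theorem 3**

*Consider instances with no compulsory items and one bin type, of cost $\Lambda$ and in unlimited supply. In each of the following settings, no randomized algorithm satisfies (2) with constants $R>0$ and $K$.*

*(i) The order is adversarial. The algorithm knows $n$, may keep a fixed number $k$ of items undecided in a buffer, and may discard bins with their contents at the end.*

*(ii) The order is uniformly random, and decisions are immediate and irrevocable, but $n$ is unknown.*

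**Proof**

(i) Choose an integer $m>1/R$ and a multiple $N$ of $m!$. Bins have capacity and cost $2m+1$. First come $N$ small items of volume and profit 1. Then come $N$ large items of volume $2m+1-j$ and profit $2m+2-j$, for some $j\in\{1,\dots,m\}$.

A bin has positive net profit only if it contains one large item and exactly $j$ small items, and then it earns 1. So the optimal net profit is $N/j$.

Let $X_l$ be the number of bins holding exactly $l$ small items just before the first large item arrives. Its law does not depend on $j$. Since $\sum_llX_l\le N$, we can choose $j$ with $E\,X_j\le N/(jm)$.

At most $k$ small items are loaded later, so the expected net profit is at most $N/(jm)+k$. This contradicts (2) for large $N$.

(ii) Suppose that (2) holds, with $K\geq 0$. Put $L=2(K+1)/R$ and choose an integer $m>8L(L+K)$. Bins have capacity and cost $\Lambda=3m+1$. For a large $N$, put $\delta=L\Lambda/N\le1/2$. Draw the volumes independently and uniformly from $\{m+1,\dots,2m\}$, and let $p_i=w_i+\delta$.

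A bin holds at most two items. A full bin earns $2\delta$, any other bin with two items earns at most 0, and a bin with one item earns at most $-m$.

Let $s_t$ be the number of bins with one item after $t\le N$ arrivals. The net profit at that moment is at most $\delta t-ms_t$. The input could end there, so (2) requires this net profit to have mean at least $-K\Lambda$. Hence

$$E\,s_t\le(L+K)\Lambda/m\le4(L+K).$$

The next item can complete a full bin with conditional probability at most $s_t/m$. So the expected net profit after $N$ items is at most

$$2\delta N\cdot4(L+K)/m=8L(L+K)\Lambda/m<\Lambda .$$

For large $N$ the volumes are nearly equidistributed, and the optimum forms at least $N/4$ full bins in expectation. Its expected net profit is at least $L\Lambda/2$. Then (2) requires an expected net profit of at least $RL\Lambda/2-K\Lambda=\Lambda$, a contradiction. □

## 4. Conclusion

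We have shown that the GBPP admits guarantees relative to its own objective. Under (U1) or (U2), with a known number of items in random order, an online algorithm has expected error $O(\Lambda+\sqrt{\Lambda|OPT|}+\Lambda\sqrt V)$, and both square roots are optimal. Without compulsory items it earns asymptotically the whole optimal net profit, even when that profit is a vanishing fraction of the turnover. A bounded buffer and the right to discard unprofitable bins, by contrast, give no positive ratio under adversarial order.

Our constants are large and were not optimized, and the algorithm may keep many bins open. Two questions remain. The first is the optimal error in random order when $n$ is unknown but unprofitable bins may be discarded at the end, a case that Theorem 3 does not cover. The second is whether comparable guarantees hold with few open bins, in terms of the margin per bin.
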